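# Free-Duration Schrödinger Bridges Converge to Memoryless Finsler Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory inference from a single snapshot has to connect a source population to a target population without knowing how long the transition takes. Finsler Flow Matching does this with a Randers metric built from drift and diffusion, and couples the populations by the squared Randers distance. We determine which population dynamics the diffusion itself selects. We study the Schrödinger bridge whose reference is a diffusion with noise level $\varepsilon$, stopped at an independent exponential time of rate $\lambda^2/(2\varepsilon)$, where $\lambda>0$ is fixed. The coefficients are smooth, bounded with bounded derivatives, and uniformly elliptic on $\mathbb R^d$. The two marginals have bounded densities and disjoint compact supports, and are otherwise arbitrary. We prove that the law of the bridge converges as $\varepsilon\to0$, and we identify the limit. Cells follow one autonomous vector field along the geodesics that are optimal for the *unsquared* Randers distance. They stop at a rate that depends only on their present state, namely the target density divided by the transport density. The resulting coupling is never a map, and it is singular with respect to the squared-cost coupling. We also obtain the entropy of the bridge up to $o(1)$.

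## 1 Introduction

A single-cell snapshot contains cells at many stages of a process, but it records neither their ancestry nor their age. Directional information can be supplied by a transition kernel, for instance one derived from RNA velocity [18]. Some prior of this kind is needed, since the snapshot does not determine the dynamics [26].

Canova and Fleck [5] turn such a prior into a geometry. Their method, Finsler Flow Matching (FFM), builds a Randers metric from local drift and diffusion. Under diffusion-consistency and uniqueness assumptions, they show that its geodesics approach the most probable transition paths. The duration of a path is optimized out, which suits a snapshot.

That result concerns one pair of endpoints, whereas the goal is to transport a population. FFM pairs cells by the squared distance and moves them over a common unit of time. The probabilistic answer to the same question is a Schrödinger bridge, the law closest in relative entropy to the prior among those with the observed endpoints. Which transport does the bridge select when its duration is free?

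Large deviations do not settle this. They lead to transport with the distance itself as cost, and that problem typically has infinitely many solutions, because cells on a common geodesic can exchange destinations at no cost. The choice among these solutions is made at the next order in the noise, and it determines where each cell ends up.

We solve this selection problem for a memoryless prior on the duration. We assume smooth uniformly elliptic coefficients, a fixed regularization $\lambda>0$, and marginals with bounded densities and disjoint compact supports. Our contributions are:

- **The small-noise limit of the bridge.** The whole family of path laws converges. The limit consists of an autonomous velocity field and an explicit exit rate. The result holds in every dimension, with non-gradient drift and anisotropic diffusion. We assume no regularity of the densities or of the optimal routes.
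- **An expansion of the entropy.** We compute the cost of the bridge through the constant term. That term involves the geometry only through the transport density and the divergence of the drift.
- **Consequences for flow matching.** The limiting coupling always differs from the squared-cost coupling, and the two can assign opposite fates to every cell. The limit can be recovered from any optimal plan for the unsquared cost by two simulation-free regressions.

## 2 Preliminaries

**Assumption 1.** The drift $b$ and the symmetric diffusion matrix $D$ are smooth on $\mathbb R^d$ and bounded together with all their derivatives. The matrix $D$ is uniformly positive definite. The source $\mu$ and the target $\nu$ are probability measures with bounded densities and disjoint compact supports. We fix $\lambda>0$ and put
$$\theta=\lambda^2/2,\qquad \kappa=\mu+\nu .$$

We use the same letter for a measure and its density. We write $|v|_A^2=v^\top Av$ and $\operatorname{Ent}(\rho)=\int\rho\log\rho$.

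**Finsler Geometry:** Define
$$\ell(x,v)=\tfrac12|v-b(x)|^2_{D(x)^{-1}}+\theta,\qquad H(x,p)=b(x)\cdot p+\tfrac12|p|^2_{D(x)} .$$
A *path* is a duration $T$ together with a continuous curve $\gamma:[0,T]\to\mathbb R^d$, extended as a constant after $T$. Paths converge if their durations converge and their curves converge locally uniformly. The *action* of a path is $\int_0^T\ell(\gamma,\dot\gamma)\,dt$.

Minimizing the action over the time parametrization, as in [17], gives the length for
$$F(x,v)=|v|_{D^{-1}}\sqrt{|b|^2_{D^{-1}}+\lambda^2}-v^\top D^{-1}b .$$
This is the Randers metric of [5], with $(b,D)$ in place of the graph moments. The regularizer $\lambda$ therefore puts a price $\theta$ on each unit of time. The distance $c_F(x,y)$ is the least action of a path from $x$ to $y$. It is comparable to $|x-y|$.

**Optimal Transport:** Let
$$W=\min_{\pi\in\Pi(\mu,\nu)}\int c_F\,d\pi .$$
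A law $\Gamma$ on paths with $\gamma_0\sim\mu$ and $\gamma_T\sim\nu$ is *optimal* if its expected action is $W$. Such a law is obtained by joining the pairs of an optimal plan by action-minimizing paths.

The *occupation measure* of a law is $B\mapsto\mathbb E\int_0^T\mathbf 1_B(\gamma_t)\,dt$. If new cells enter at unit rate and follow that law independently, this is the expected steady-state snapshot.

## 3 Related Work

**Single-cell trajectory inference.** Steady-state models with sources and sinks appear in [26, 27]. Finsler metrics were brought to trajectory inference in [5, 28]. Our theorem supplies a population-level counterpart to the single-path theorem of [5].

**Bridges with a fixed duration.** The zero-noise limit at a fixed time horizon goes back to Mikami [22] and Léonard [20]. A sub-Riemannian version is given in [1]. For the quadratic cost, the next term is studied in [7, 14, 23]. It can be read from the Fisher-information form of the problem [6], of which we use a stationary analogue. Stochastic transport with a controlled stopping time is studied at positive noise in [12].

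**Entropic selection for a distance cost.** The closest results concern entropic transport with kernel $e^{-|x-y|/\varepsilon}$. Di Marino and Louet [9] treat the line. Aryan and Ghosal [3] and Nutz and Zhong [24] treat higher dimensions, where the limit solves an entropic problem on each transport ray. The latter paper also gives a second-order expansion. Léonard [21] studies a related selection on graphs.

The results of [3, 9, 24] concern straight Euclidean rays. Our kernel is the Green function of a variable-coefficient, non-reversible diffusion. Our rays are curved, and our limit is explicit on path space. Since the kernels differ, our theorem does not contain theirs.

**Transport rays.** The ray structure for Finsler and Mañé costs is due to Bernard and Buffoni [4]. Uniqueness of the Euclidean transport density is proved in [15]. Proposition 2 below is of this known type, and we include a proof for completeness.

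## 4 Free-Duration Bridges

**Problem formulation.** Let $Z$ be the diffusion with generator
$$L_\varepsilon=b\cdot\nabla+\tfrac\varepsilon2\operatorname{div}(D\nabla).$$
Let $R_\varepsilon$ be its law when it starts from $\mu$ and stops at an independent exponential time $T$ of rate $\theta/\varepsilon$. On the large-deviation scale, this clock charges the same price $\theta$ per unit time as $F$ does. The *free-duration bridge* is
$$Q_\varepsilon=\operatorname*{arg\,min}\big\{\mathrm{KL}(Q\,\|\,R_\varepsilon):\ Z_0\sim\mu,\ Z_T\sim\nu\text{ under }Q\big\}.$$
We denote its occupation density by $m_\varepsilon$.

**Optimal routes.** Optimal laws need not be unique, but they share their routes and their snapshot.

**Proposition 2.** Under Assumption 1 there are a Borel set $\Sigma$ of full $\kappa$-measure and a vector field $V$ on $\Sigma$ with the following properties.

1. The set $\Sigma$ is partitioned into open geodesic arcs, called *rays*, which are integral curves of $V$. Every optimal law is carried by pieces of rays traversed with velocity $V$.
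2. All optimal laws have the same occupation measure. It has a density $m$, called the *transport density*.

Write $\phi_t(x)$ for the motion along the ray through $x$.

**The limit.** Define a law $Q_0$ as follows. Draw $x\sim\mu$, follow $\phi_t(x)$, and stop at rate $\nu/m$, with the convention $0/0=0$. Thus, for $t$ before the end of the ray,
$$Q_0(T>t\mid x)=\exp\Big(-\int_0^t\frac{\nu}{m}\big(\phi_s(x)\big)\,ds\Big). \tag{1}$$

> **Theorem 3.** Under Assumption 1, $m>0$ holds $\kappa$-almost everywhere and $\log m\in L^1(\kappa)$. Under $Q_0$, almost every path stops before the end of its ray, and $Q_0$ is optimal. As $\varepsilon\to0$:
>
> 1. $Q_\varepsilon\to Q_0$ weakly on path space.
> 2. $m_\varepsilon\to m$ against bounded continuous functions, and $m_\varepsilon/m\to1$ in $\kappa$-measure.
> 3. The entropy satisfies
> $$\mathrm{KL}(Q_\varepsilon\|R_\varepsilon)=\frac W\varepsilon+\log\frac\varepsilon\theta+\operatorname{Ent}(\nu)-1+\frac12\int m\operatorname{div}b-\frac12\int\log m\,d\kappa+o(1).$$

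In the limit, two cells at the same state have the same law for their future, wherever they started.

Each $Q_\varepsilon$ is already Markov, with exit rate $\nu/m_\varepsilon$. This does not suffice, because weak limits of Markov laws need not be Markov. If $m_\varepsilon$ oscillated between thin neighbouring lanes, a cell's lane would act as a hidden memory. The main work is to exclude such oscillations. The mechanism is that the entropy contains the strictly convex term $-\frac12\int\log m_\varepsilon\,d\kappa$, and that every competing term can be controlled to precision $o(1)$. The proof is in Appendix B.

**Flow matching.** The theorem has two direct consequences.

**Corollary 4.** Under Assumption 1:

1. The endpoint coupling of $Q_0$ is singular with respect to every coupling induced by a map. In particular, it is singular with respect to the minimizer of $\int c_F^2\,d\pi$.
2. For any optimal law $\Gamma$, the objectives
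$$\mathbb E_\Gamma\int_0^T|v(\gamma_t)-\dot\gamma_t|^2dt,\qquad \mathbb E_\Gamma\Big[\int_0^Tk(\gamma_t)\,dt-\log k(\gamma_T)\Big]$$
are minimized by $v=V$ and by $k=\nu/m$ among $k\ge0$. Both minimizers are unique $m$-almost everywhere.

*Proof.* By (1), $T$ has a density given $x$. Rays do not intersect themselves, so the endpoint has no atoms given $x$. The squared-cost minimizer is a map, by Ohta's theorem for compactly supported measures with absolutely continuous source [25, Theorem 4.10].

By Proposition 2, the two objectives equal $\int|v-V|^2m$ and $\int(km-\nu\log k)$. Minimize them pointwise. ∎

## 5 Examples

**The line.** Take $d=1$, $D=1$ and constant $b$, with the support of $\mu$ to the left of that of $\nu$. Put $v=\sqrt{b^2+\lambda^2}$. For $x<y$, the Green function defined in Appendix B equals $v^{-1}e^{-(v-b)(y-x)/\varepsilon}$. It factorizes, so the bridge couples its endpoints independently for every $\varepsilon$.

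Here $V=v$ and $m(z)=(\mu-\nu)((-\infty,z])/v$. Formula (1) gives the same independent coupling, and the expansion in Theorem 3 holds with no error. The squared cost gives the monotone map instead.

**Opposite fates.** Take $d=2$, $b=0$, $D=I$ and $\lambda=1$, so that $c_F$ is the Euclidean distance. Let $\mu$ be uniform on two small equal discs about $x_1=(0,0)$ and $x_2=(3,-1)$. Let $\nu$ be uniform on two such discs about $y_1=(6,0)$ and $y_2=(8,1)$.

| Assignment | Sum of squared distances | Sum of distances |
|---|---|---|
| $x_1\to y_1,\ x_2\to y_2$ | $65$ | $6+\sqrt{29}\approx11.39$ |
| $x_1\to y_2,\ x_2\to y_1$ | $75$ | $\sqrt{65}+\sqrt{10}\approx11.22$ |

Both inequalities are strict, so they persist for small discs. The squared cost uses only the first assignment, and the limiting bridge uses only the second. Every cell receives opposite fates under the two couplings.

## 6 Discussion

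Theorem 3 supports the geometry of FFM at the level of populations: the limiting bridge moves along geodesics of $F$. It also shows what changes if the aim is to reproduce this bridge. The cost is $c_F$ rather than $c_F^2$. The velocity does not depend on time. Cells arrive at different times, through the exit rate $\nu/m$. Even as the noise vanishes, the endpoint of a cell remains random along its route.

The theorem concerns a given diffusion and the exponential prior on durations. Other priors may select other couplings on the same rays. We do not treat overlapping supports, the limit $\lambda\to0$, or a joint limit in which the diffusion is estimated from a graph.

## Appendix A Preliminaries on Optimal Paths

Throughout the appendices, $C$ denotes a positive constant that does not depend on $\varepsilon\in(0,1]$.

**Calibrated paths.** Kantorovich duality gives a Lipschitz function $u$ with
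$$u(y)-u(x)\le c_F(x,y),\qquad \int u\,d(\nu-\mu)=W .$$
Truncating $u$ outside the range of its values on the two supports, we may take it bounded. It satisfies $H(x,\nabla u)\le\theta$ almost everywhere.

A path is *calibrated* if its action equals $u(\gamma_T)-u(\gamma_0)$. A law with endpoint marginals $\mu,\nu$ is optimal exactly when it is carried by calibrated paths.

Any path that attains $c_F$ solves Hamilton's equations with momentum $p=D^{-1}(\dot\gamma-b)$ and energy $H=\theta$. Its speed and momentum are therefore bounded by a fixed constant. Along a calibrated path, $u$ increases at rate $\ell\ge\theta$, so the duration is at most some $T_1<\infty$. A minimizing path between the two supports has duration at least some $T_0>0$.

**Quadratic bounds.** Suppose that a minimizing path from $x$ to $z$ has duration at least $\eta$ and final momentum $p$. Perturb its last $\eta$ units of time linearly. The first variation formula gives
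$$c_F(x,z'')\le c_F(x,z)+p\cdot(z''-z)+C_\eta|z''-z|^2\qquad(z''\in\mathbb R^d). \tag{2}$$
For $|z''-z|>1$ this follows from the triangle inequality. The analogous bound holds at the initial point, with the opposite sign of the momentum.

Let $\Sigma_\eta$ be the closed set of points $\gamma_0$, where $\gamma$ is calibrated on $[-\eta,\eta]$. Put $\Sigma=\bigcup_{\eta>0}\Sigma_\eta$. The two bounds show that, for $z\in\Sigma_\eta$, the momentum is $\nabla u(z)$ and
$$|u(z'')-u(z)-\nabla u(z)\cdot(z''-z)|\le C_\eta|z''-z|^2 . \tag{3}$$

We use the following comparison twice. Suppose that a function satisfies a two-sided bound like (3) at $z$ with slope $p$. Suppose also that it satisfies the corresponding upper bound at $z'$ with slope $p'$. Combining these bounds gives
$$(p-p')\cdot(z''-z')\le C\big(|z''-z|^2+|z''-z'|^2+|z-z'|^2\big).$$
Choosing $z''-z'$ in the direction of $p-p'$, with length $|z-z'|$, yields
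$$|p-p'|\le C|z-z'| . \tag{4}$$
In particular, $V=b+D\nabla u$ is Lipschitz on each $\Sigma_\eta$.

**Proof of Proposition 2.** By (3) and uniqueness for Hamilton's equations, each point of $\Sigma$ lies on a unique maximal calibrated path. The interiors of these paths are the rays.

We show that $\mu(\Sigma)=1$. For $0\le t<T_0$, let $B_t$ be the set of points $\gamma_t$ such that $\gamma$ is calibrated on $[0,T_0]$ and $\gamma_0\notin\Sigma$. For $t>0$ these measurable sets are disjoint. Indeed, if $\gamma_t=\tilde\gamma_{t'}$ with $t>t'>0$, then $\tilde\gamma_0=\gamma_{t-t'}\in\Sigma$, which is impossible.

Hence $B_t$ is Lebesgue null for some $t>0$. The set $B_0$ is its image under the backward Hamiltonian flow started from $(z,\nabla u(z))$. This map is Lipschitz on $B_t$, so $B_0$ is null. Thus $\mu(\Sigma)=1$, and reversing time gives $\nu(\Sigma)=1$.

Now take an optimal law and fix $t>0$. On $\{T>t\}$, the point $\gamma_0$ is a function of $\gamma_t$ that is Lipschitz on each $\Sigma_\eta$. Since $\mu$ has a density, so does the law of $\gamma_t$ on this event. The occupation measure therefore has a density.

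Finally, let $\Psi_B(z)\le T_1$ be the time that the ray through $z$ spends in $B$ after passing $z$. A piece of a ray spends time $\Psi_B(\gamma_0)-\Psi_B(\gamma_T)$ in $B$. So the occupation measure of $B$ is $\int\Psi_B\,d(\mu-\nu)$ for every optimal law. ∎

**Action of a flux.** For a positive density $\rho$ and a vector field $j$, put
$$\mathcal A(\rho,j)=\int\ell(x,j/\rho)\,\rho,\qquad I(\rho)=\int\frac{|\nabla\rho|_D^2}{\rho}.$$
For any Lipschitz function $\psi$, completing the square gives
$$\mathcal A(\rho,j)=\int j\cdot\nabla\psi+\frac12\int\frac{|j-\rho(b+D\nabla\psi)|^2_{D^{-1}}}{\rho}+\int\big(\theta-H(x,\nabla\psi)\big)\rho . \tag{5}$$
Taking $\psi=u$ shows that $\mathcal A(\rho,j)\ge W$ whenever $\operatorname{div}j=\mu-\nu$.

## Appendix B Proof of the Main Theorem

Fix an optimal law $\Gamma$. For a measure $\Gamma'\le\Gamma$, write $\mu',\nu'$ for its endpoint marginals and put $\kappa'=\mu'+\nu'$. We use the same convention for other decorations of $\Gamma$.

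### B.1 The bridge at positive noise

Let $p_t^\varepsilon$ be the transition density of $Z$, and let
$$G(x,y)=\int_0^\infty e^{-\theta t/\varepsilon}p^\varepsilon_t(x,y)\,dt .$$
The endpoint density of $R_\varepsilon$ is $(\theta/\varepsilon)\mu(x)G(x,y)$. The function $G$ is continuous and positive on the product of the supports.

For such a kernel, the Schrödinger problem has a unique solution [8, 11]. It has the same conditional laws given the endpoints as $R_\varepsilon$, and its endpoint density is
$$\pi_\varepsilon(x,y)=f(x)G(x,y)g(y).$$
Here $f/\mu$ and $g/\nu$ are bounded above and below on the supports. Put
$$h(x)=\int G(x,y)g(y)\,dy,\qquad \hat h(y)=\int f(x)G(x,y)\,dx .$$
Then $\mu=fh$, $\nu=g\hat h$ and $m_\varepsilon=h\hat h$. Moreover,
$$(L_\varepsilon-\theta/\varepsilon)h=-g,\qquad (L_\varepsilon^*-\theta/\varepsilon)\hat h=-f . \tag{6}$$
The law $Q_\varepsilon$ is the Doob transform by $h$. It has generator $L_\varepsilon+\varepsilon D\nabla\log h\cdot\nabla$ and stops at rate $g/h=\nu/m_\varepsilon$.

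The functions $h,\hat h$ are positive and lie in $W^{2,q}_{\rm loc}$ for every finite $q$. For fixed $\varepsilon$, their logarithms have bounded gradients, by Harnack's inequality and interior estimates [16]. Also $m_\varepsilon\in L^1$, because $h$ is bounded and $\hat h\in L^1$. These facts justify the integrations by parts below.

Set
$$S=\tfrac\varepsilon2\log(h/\hat h),\qquad U=\tfrac\varepsilon2\log m_\varepsilon,\qquad J_\varepsilon=m_\varepsilon(b+D\nabla S).$$
Multiply the equations in (6) by $\varepsilon/h$ and $\varepsilon/\hat h$ respectively. Their difference gives $\operatorname{div}J_\varepsilon=\mu-\nu$. Their average gives
$$H(x,\nabla S)-\theta=-\tfrac12|\nabla U|_D^2-\tfrac\varepsilon2\operatorname{div}(D\nabla U)+\tfrac\varepsilon2\operatorname{div}b-\frac{\varepsilon\kappa}{2m_\varepsilon}. \tag{7}$$
We test this equation against other densities, as in the monotonicity argument of Lasry and Lions [19].

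**Lemma 5.** Let $\rho$ be a positive, integrable $C^1$ function with $\mathcal A(\rho,j)+I(\rho)<\infty$. Then
$$\int j\cdot\nabla S+\frac\varepsilon2\int\frac{\rho}{m_\varepsilon}\,d\kappa\le\mathcal A(\rho,j)+\frac{\varepsilon^2}8I(\rho)+\frac\varepsilon2\int\rho\operatorname{div}b .$$
Equality holds for $(\rho,j)=(m_\varepsilon,J_\varepsilon)$.

*Proof.* Use (5) with $\psi=S$ and discard the square. Insert (7), integrate by parts, and apply
$$-\tfrac12\rho|\nabla U|_D^2+\tfrac\varepsilon2\nabla\rho\cdot D\nabla U\le\tfrac{\varepsilon^2}8|\nabla\rho|_D^2/\rho .$$
Both inequalities are equalities for $(m_\varepsilon,J_\varepsilon)$. ∎

Define
$$\mathcal D_\varepsilon(\Gamma')=\frac1\varepsilon\int(S-u)\,d(\nu'-\mu'),\qquad E_\varepsilon=\frac{\mathcal A(m_\varepsilon,J_\varepsilon)-W}{\varepsilon}+\frac\varepsilon8I(m_\varepsilon)\ge0 .$$
The quantity $\mathcal D_\varepsilon$ is additive in $\Gamma'$. The equality case of Lemma 5 reads
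$$\mathcal D_\varepsilon(\Gamma)=E_\varepsilon+\tfrac12\int m_\varepsilon\operatorname{div}b-1 . \tag{8}$$
Since $\pi_\varepsilon=\mu(x)\nu(y)G(x,y)/(h(x)\hat h(y))$, we also have
$$\mathrm{KL}(Q_\varepsilon\|R_\varepsilon)=\frac W\varepsilon+\log\frac\varepsilon\theta+\operatorname{Ent}(\nu)+\mathcal D_\varepsilon(\Gamma)-\frac12\int\log m_\varepsilon\,d\kappa . \tag{9}$$

We will bound $\mathcal D_\varepsilon$ in two ways. A coarse bound applies to every part of $\Gamma$. A sharp bound applies to paths that stay away from the ends of their rays.

### B.2 A coarse bound for every subpopulation

**Lemma 6.** For $x\in\operatorname{supp}\mu$ and $y\in\operatorname{supp}\nu$,
$$G(x,y)\ge C^{-1}\varepsilon^{-(d-1)/2}e^{-c_F(x,y)/\varepsilon}.$$

*Proof.* A minimizing path has a duration $T\in[T_0,C]$. Fix $T'\in[T,T+\sqrt\varepsilon]$. Rescale time linearly so that the path has duration $T'$. The resulting action is a smooth function of $T'$ with a minimum at $T$, so it is at most $c_F(x,y)+C\varepsilon$.

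Let $\gamma$ minimize the action among paths of duration $T'$. It solves Hamilton's equations. Its momentum $p_t$ is bounded, because its action is bounded and its energy is conserved. Put
$$M(t,z)=\exp\Big(\varepsilon^{-1}\Big[p_t\cdot(z-\gamma_t)+\int_0^t(\ell(\gamma,\dot\gamma)-\theta)\Big]\Big).$$
We have $\ell-\theta=p\cdot\dot\gamma-H$ and $\dot p=-\partial_xH$. Hence
$$\frac{(\partial_t+L_\varepsilon)M}{M}=\frac{H(z,p_t)-H(\gamma_t,p_t)-\partial_xH(\gamma_t,p_t)\cdot(z-\gamma_t)}{\varepsilon}+O(1).$$
This is bounded on the tube $|z-\gamma_t|<\sqrt\varepsilon$.

Conjugate $\partial_t+L_\varepsilon$ by $M$ and substitute $z=\gamma_t+\sqrt\varepsilon\,\xi$. On the unit ball in $\xi$, we obtain a uniformly parabolic operator in divergence form with bounded potential. Its drift is
$$\varepsilon^{-1/2}\big(b(z)+D(z)p_t-\dot\gamma_t\big),$$
which is bounded as well.

For such operators, the Dirichlet kernel from the centre to the centre at time $T'\in[T_0,C]$ is bounded below. The bound depends only on the ellipticity and coefficient bounds [2]. Undoing the two transformations gives
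$$e^{-\theta T'/\varepsilon}p^\varepsilon_{T'}(x,y)\ge C^{-1}\varepsilon^{-d/2}e^{-c_F(x,y)/\varepsilon}.$$
Integrate over $T'\in[T,T+\sqrt\varepsilon]$. ∎

The next proof adapts the quantization method of [13]. The quantized variable is a random interior point of the path, and this saves exactly one dimension.

**Lemma 7.** If $\Gamma'\le\Gamma$ has mass $\delta$, then
$$\mathcal D_\varepsilon(\Gamma')-\tfrac12\int\log m_\varepsilon\,d\kappa'\le C\delta\log(e/\delta).$$
The constant does not depend on $\Gamma'$.

*Proof.* Assume $\delta>0$. Draw $\gamma\sim\Gamma'/\delta$ and let $z=\gamma_t$, with $t$ uniform on $[T/3,2T/3]$. Let $\Lambda$ be the cube of the grid $\sqrt\varepsilon\,\mathbb Z^d$ that contains $z$. Conditionally on $\Lambda$, draw an independent copy $(\gamma',z')$.

Let $x$ be the initial point of $\gamma$, and let $y'$ be the final point of $\gamma'$. Their joint law $\pi'$ has marginals $\mu'/\delta$ and $\nu'/\delta$. By (2) and (3) with $\eta=T_0/3$,
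$$c_F(x,y')\le c_F(x,z')+c_F(z',y')\le u(y')-u(x)+C\varepsilon . \tag{10}$$

All paths lie in a fixed bounded set, so the Shannon entropy of $\Lambda$ is at most $\frac d2\log(1/\varepsilon)+C$. A calibrated path spends time at most $C\sqrt\varepsilon$ in one cube, because the Lipschitz function $u$ increases along it at rate at least $\theta$. The conditional entropy of $\Lambda$ given $\gamma$ is therefore at least $\frac12\log(1/\varepsilon)-C$.

The mutual information of $x$ and $y'$ is at most that of $\gamma$ and $\Lambda$. Since $\mu'\le\mu$ and $\nu'\le\nu$, it follows that
$$\mathrm{KL}(\pi'\|\mu\otimes\nu)\le\tfrac{d-1}2\log(1/\varepsilon)+C+2\log(1/\delta). \tag{11}$$

Now expand the inequality $\mathrm{KL}(\pi'\|\pi_\varepsilon)\ge0$. It gives
$$-\int\log h\,d\mu'-\int\log\hat h\,d\nu'\le\delta\Big[\mathrm{KL}(\pi'\|\mu\otimes\nu)-\int\log G\,d\pi'\Big].$$
Apply Lemma 6, (10) and (11). The terms in $\log\varepsilon$ cancel. Finally, substitute $\log h=S/\varepsilon+\frac12\log m_\varepsilon$ and $\log\hat h=-S/\varepsilon+\frac12\log m_\varepsilon$. ∎

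We also record a consequence of Jensen's inequality:
$$\int\log m_\varepsilon\,d\kappa'\le2\delta\log\frac{\|\kappa\|_\infty\|m_\varepsilon\|_1}{2\delta}. \tag{12}$$

### B.3 Compactness

**Lemma 8.** For small $\varepsilon$,
$$\|m_\varepsilon\|_1+E_\varepsilon\le C,\qquad \int\log m_\varepsilon\,d\kappa\ge-C .$$
The laws $Q_\varepsilon$ are tight as $\varepsilon\to0$, and every limit point is optimal. Moreover, $m_\varepsilon\to m$ against bounded continuous functions, and $m>0$ holds $\kappa$-almost everywhere.

*Proof.* Use (8), (12) and Lemma 7 with $\Gamma'=\Gamma$. They give $E_\varepsilon\le C+C\|m_\varepsilon\|_1$. On the other hand, $E_\varepsilon\ge(\theta\|m_\varepsilon\|_1-W)/\varepsilon$. Both quantities are therefore bounded. Lemma 7 then gives the lower bound on $\int\log m_\varepsilon\,d\kappa$.

Under $Q_\varepsilon$, up to time $T$,
$$dZ=\big(b+D\nabla(S+U)+\tfrac\varepsilon2\operatorname{div}D\big)dt+\sqrt\varepsilon\,D^{1/2}dB .$$
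The bound on $E_\varepsilon$ gives $\mathcal A(m_\varepsilon,J_\varepsilon)\le W+C\varepsilon$ and $\int|\nabla U|_D^2\,m_\varepsilon\le C\varepsilon$. Hence
$$\mathbb E\int_0^T\big(\tfrac12|\nabla(S+U)|_D^2+\theta\big)dt\le W+C\sqrt\varepsilon . \tag{13}$$

Since $\mathbb ET\le C$, the noise and the $\operatorname{div}D$ term vanish uniformly on $[0,T]$ in probability. What remains is an absolutely continuous path whose velocity is bounded in $L^2$ in expectation. This proves tightness. By lower semicontinuity of the action and (13), every limit point has expected action at most $W$. Its endpoint laws are $\mu$ and $\nu$, so it is optimal.

Each of the two terms in (13) is lower semicontinuous, and their sum converges to $W$. Thus the mean durations converge along any convergent subsequence, and the durations are uniformly integrable. The occupation measures then converge, and their limit is $m$ by Proposition 2.

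For the last claim, let $w$ be continuous and bounded above and below by positive constants. On $\{\kappa>0\}$,
$$\log m_\varepsilon\le\log(\kappa/w)+wm_\varepsilon/\kappa-1 .$$
Integrate against $\kappa$ and let $\varepsilon\to0$. This gives
$$\int\log w\,d\kappa\le C+\int wm ,$$
with $C$ independent of $w$. By approximation, the inequality extends to Borel $w$ with such bounds. Take $w=1+n\mathbf 1_{\{m=0\}}$ and let $n\to\infty$. ∎

### B.4 A sharp bound away from the ends of rays

Fix a closed ball containing almost all paths of $\Gamma$. For $a\in\mathbb R$ and $\eta>0$, let $K(a,\eta)$ be the set of points $z$ in this ball with the following property. Some calibrated path starts on $\{u=a\}$, reaches $z$ after time at least $\eta$, and continues for time at least $\eta$.

This set is a compact subset of $\Sigma_\eta$. Both endpoints of $\Gamma$-almost every path lie in $\Sigma$, and $u$ increases strictly along rays. Hence almost every path is contained in some $K(a,\eta)$ with rational $a,\eta$.

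**Lemma 9.** Fix finitely many sets $K(a,\eta)$. Let $\tilde\Gamma_\varepsilon\le\Gamma$ be carried by paths that lie in one of these sets. Suppose that $\tilde\Gamma_\varepsilon\to\tilde\Gamma$ in total variation, and let $\tilde m$ be the occupation density of $\tilde\Gamma$. Then there are functions $\rho_\varepsilon\ge0$ with $\rho_\varepsilon\to\tilde m$ in $L^1$ and
$$\mathcal D_\varepsilon(\tilde\Gamma_\varepsilon)+\frac12\int\frac{\rho_\varepsilon}{m_\varepsilon}\,d\kappa\le\frac12\int\tilde m\operatorname{div}b+o(1).$$

*Proof.* The statement is additive, so we may assume that there is a single set $K=K(a,\eta)$. Constants in this proof may depend on $K$. We blur each path by an amount that vanishes at its endpoints, as is done for fixed durations in [14, 23].

*Step 1: a potential without slack near $K$.* The function $u$ may satisfy $H(x,\nabla u)<\theta$ arbitrarily close to $K$. We replace it by
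$$\bar u(z)=a+\inf\{c_F(x,z):u(x)\le a\},\qquad \bar V=b+D\nabla\bar u .$$
This function is Lipschitz. It satisfies $\bar u\ge u$, with equality on $K$. By (2) and (3), it obeys a two-sided quadratic bound at each $z\in K$, with slope $\nabla u(z)$.

The open set $O=\{u>a+\theta\eta/2\}$ contains $K$. For $z'\in O$, a path that attains $\bar u(z')$ has action at least $\theta\eta/2$. Its duration is therefore bounded below. By (2), $\bar u$ has an upper quadratic bound at $z'$. The slope of this bound is the final momentum of the path, which has energy $\theta$.

Using (4) on $O$, and boundedness outside $O$, we obtain
$$H(x,\nabla\bar u)=\theta\ \text{ a.e. on }O,\qquad |\bar V(z')-V(z)|\le C|z'-z|\ \text{ for }z\in K\text{ and a.e. }z' . \tag{14}$$
Let $\tilde V$ be a bounded Lipschitz extension of $V|_K$ to $\mathbb R^d$. On $K$ we have $\bar V=\tilde V=V$.

*Step 2: blurring the paths.* Put $t_0=T_0/2$. For $0<t<t_0$, let $r_t^+$ and $r_t^-$ be the laws of $\gamma_t$ and $\gamma_{T-t}$ under $\tilde\Gamma_\varepsilon$. They are the images of $\tilde\mu_\varepsilon$ and $\tilde\nu_\varepsilon$ under the flows of $\tilde V$ and $-\tilde V$. Thus they have uniformly bounded densities. Let $r^0$ be the occupation density of the time interval $[t_0,T-t_0]$. All these densities are supported in $K$ and converge in $L^1$ as $\varepsilon\to0$.

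Let $N_s$ be the centred Gaussian density with covariance $s$ times the identity. A *layer* is one of the triples
$$(r,s,\sigma)=(r_t^\pm,\varepsilon t,\pm1)\qquad\text{or}\qquad(r,s,\sigma)=(r^0,\varepsilon t_0,0).$$
To each nonzero layer associate
$$\rho=r*N_s,\qquad j=(rV)*N_s-\tfrac{\sigma\varepsilon}2\nabla\rho .$$
To *sum over layers* means to integrate the $+$ and $-$ layers over $t\in(0,t_0)$ and add the middle layer. Let $\rho_\varepsilon$ and $j_\varepsilon$ be the resulting sums. Then $\rho_\varepsilon\to\tilde m$ in $L^1$.

For a single path, put $s(t)=\varepsilon\min(t,T-t,t_0)$. The heat equation gives
$$\partial_tN_{s(t)}(z-\gamma_t)=-\operatorname{div}\big[\dot\gamma_tN_{s(t)}(z-\gamma_t)-\tfrac12\dot s(t)\nabla N_{s(t)}(z-\gamma_t)\big].$$
Integrating over $t$ and over paths shows that $\operatorname{div}j_\varepsilon=\tilde\mu_\varepsilon-\tilde\nu_\varepsilon$. Since $\bar u=u$ on $K$,
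$$\int j_\varepsilon\cdot\nabla(S-\bar u)=\varepsilon\,\mathcal D_\varepsilon(\tilde\Gamma_\varepsilon).$$

Apply Lemma 5 to each layer, and evaluate $\mathcal A$ by (5) with $\psi=\bar u$. By (14), the last term of (5) is at most $C\int_{O^c}\rho\le Ce^{-1/(C\varepsilon)}$. The square in (5) is at most $C\mathcal C+C\varepsilon^2I_0(\rho)$, where
$$\mathcal C=\int\frac{|(rV)*N_s-\rho\bar V|^2}{\rho},\qquad I_0(\rho)=\int\frac{|\nabla\rho|^2}{\rho}.$$
It remains to show that the sum over layers of $\mathcal C/\varepsilon+\varepsilon I_0(\rho)$ tends to zero.

*Step 3: a fixed layer.* This step is a commutator estimate in the style of [10]. Give $(z,\xi)$ the finite measure $r(z)N_1(\xi)\,dz\,d\xi$, and put $z'=z+\sqrt s\,\xi$. With norms and conditional expectations taken under this measure,
$$\mathcal C=\big\|\mathbb E[\bar V(z')-V(z)\mid z']\big\|_2^2,\qquad sI_0(\rho)=\big\|\mathbb E[\xi\mid z']\big\|_2^2 .$$
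Jensen's inequality and (14) give
$$\mathcal C\le Cs,\qquad sI_0(\rho)\le C . \tag{15}$$

Fix $t>0$, or take the middle layer, and let $\varepsilon\to0$. Let $r_*$ be the $L^1$ limit of $r$. For any bounded measurable matrix field $A$, continuity of translations in $L^1$ gives
$$(rA)(z'-\sqrt s\,\xi)\,\xi N_1(\xi)\longrightarrow(r_*A)(z')\,\xi N_1(\xi)\qquad\text{in }L^1(dz'\,d\xi).$$
The limit integrates to zero in $\xi$. Hence $\mathbb E[A(z)\xi\mid z']\to0$ in $L^1$. This conditional expectation is bounded in $L^4$, so it also tends to zero in $L^2$. Taking $A$ to be the identity gives $sI_0(\rho)\to0$.

The measure of $\{z'\notin K\}$ tends to zero, because $\rho\to r_*$ in $L^1$. On the complement of this event, $\bar V(z')=\tilde V(z')$. Rademacher's theorem and the domination in (14) therefore give
$$\big\|s^{-1/2}\big(\bar V(z')-V(z)\big)-\nabla\tilde V(z)\,\xi\big\|_2\longrightarrow0 .$$
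Here we use that each $r$ is dominated by the corresponding density for the fixed measure $\Gamma$ restricted to paths in $K$. Taking $A=\nabla\tilde V$ now gives $\mathcal C/s\to0$.

By (15) and dominated convergence, the sum over layers of $\mathcal C/\varepsilon$ tends to zero. So does the sum of $\varepsilon I_0(\rho)$ over the middle layer and the layers with $t\ge\tau$, for each fixed $\tau>0$.

*Step 4: the layers near the endpoints.* Write $\rho_t=r_t^+*N_{\varepsilon t}$. Then
$$\frac d{dt}\operatorname{Ent}(\rho_t)=-\frac\varepsilon2I_0(\rho_t)-\int\rho_t\operatorname{div}\tilde V+\int\big[(r_t^+\tilde V)*N_{\varepsilon t}-\rho_t\tilde V\big]\cdot\nabla\log\rho_t .$$
The second term is bounded. The third is at most $(C\varepsilon t)^{1/2}(C/(\varepsilon t))^{1/2}\le C$, by Cauchy–Schwarz and the argument for (15).

The Jacobian of the flow of $\tilde V$ lies between $e^{-Ct}$ and $e^{Ct}$. Hence
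$$|\operatorname{Ent}(r_t^+)-\operatorname{Ent}(\tilde\mu_\varepsilon)|\le Ct .$$
Also $\operatorname{Ent}(\rho_t)\le\operatorname{Ent}(r^+_t)$. Integrating the entropy identity therefore yields
$$\frac\varepsilon2\int_0^\tau I_0(\rho_t)\,dt\le\operatorname{Ent}(r_\tau^+)-\operatorname{Ent}(\rho_\tau)+C\tau .$$

As $\varepsilon\to0$, the densities $r_\tau^+$ and $\rho_\tau$ converge to the same limit in $L^1$. They are uniformly bounded and have uniform Gaussian tails, so their entropies also have the same limit. The upper limit of the left side is thus at most $C\tau$.

The same argument applies to $r_t^-$, with $-\tilde V$ in place of $\tilde V$. Letting $\tau\to0$ completes the proof. ∎

### B.5 Proof of Theorem 3

**Excluding oscillations.** Fix $\alpha\in(0,1)$. By Lemma 8, $\kappa$ is absolutely continuous with respect to $m$. We can therefore choose a bounded continuous $w\ge0$ with
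$$\|w\sqrt m-\sqrt\kappa\|_{L^2}\le\alpha .$$

Next, let $\tilde\Gamma$ be the restriction of $\Gamma$ to the paths that lie in one of finitely many sets $K(a,\eta)$. Take enough of these sets that the mass $\delta$ of $\Gamma-\tilde\Gamma$ satisfies
$$\delta\log(e/\delta)\le\alpha,\qquad \|w\|_\infty^2T_1\delta\le\alpha^2 .$$
We have $\|m-\tilde m\|_1\le T_1\delta$. Consequently,
$$\Big|\int w^2m-2\Big|+\big\|w\sqrt{\tilde m\kappa}-\kappa\big\|_1\le C\alpha . \tag{16}$$
From here on, $C$ does not depend on $\alpha$. Terms $o(1)$ refer to $\varepsilon\to0$ with $\alpha$ fixed.

Let $\tilde\Gamma_\varepsilon\le\tilde\Gamma$ be any family converging to $\tilde\Gamma$ in total variation, and put $\Gamma'_\varepsilon=\Gamma-\tilde\Gamma_\varepsilon$. Take $\rho_\varepsilon$ from Lemma 9 and define
$$\Delta_\varepsilon=\int\Big(\sqrt{\rho_\varepsilon\kappa/m_\varepsilon}-w\sqrt{m_\varepsilon}\Big)^2 .$$
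We know that $\int w^2m_\varepsilon\to\int w^2m$, and that $w\sqrt{\rho_\varepsilon\kappa}\to w\sqrt{\tilde m\kappa}$ in $L^1$. Expanding the square and using (16) gives
$$\int\frac{\rho_\varepsilon}{m_\varepsilon}\,d\kappa=2+\Delta_\varepsilon+O(\alpha)+o(1).$$

Now split $\mathcal D_\varepsilon(\Gamma)=\mathcal D_\varepsilon(\tilde\Gamma_\varepsilon)+\mathcal D_\varepsilon(\Gamma'_\varepsilon)$. Evaluate the left side by (8). Bound the first term on the right by Lemma 9, and the second by Lemma 7. The terms containing $\operatorname{div}b$ cancel up to $O(\alpha)+o(1)$. We obtain
$$E_\varepsilon+\tfrac12\Delta_\varepsilon\le\tfrac12\int\log m_\varepsilon\,d\kappa'_\varepsilon+C\alpha+o(1). \tag{17}$$

First take $\tilde\Gamma_\varepsilon=\tilde\Gamma$. By (12), the right side of (17) is at most $C\alpha+o(1)$. Since $\alpha$ is arbitrary, $E_\varepsilon\to0$. By Cauchy–Schwarz,
$$\big\|w^2m_\varepsilon-w\sqrt{\rho_\varepsilon\kappa}\big\|_1\le\|w\sqrt{m_\varepsilon}\|_2\,\Delta_\varepsilon^{1/2}.$$
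Together with (16), this proves
$$\limsup_{\varepsilon\to0}\|w^2m_\varepsilon-\kappa\|_1\le C\sqrt\alpha,\qquad \|w^2m-\kappa\|_1\le C\alpha . \tag{18}$$

By Markov's inequality, both $w^2m_\varepsilon/\kappa$ and $w^2m/\kappa$ lie within $\alpha^{1/4}$ of $1$, outside a set of $\kappa$-measure at most $C\alpha^{1/4}+o(1)$. Hence $m_\varepsilon/m\to1$ in $\kappa$-measure. With Lemma 8, this proves part 2.

**Identifying the limit.** Let $Q$ be a limit point of $Q_\varepsilon$. It is optimal, so its paths are $\phi_t(x)$ with $x\sim\mu$, and they stop inside their rays. Only the conditional law of $T$ remains to be found.

Choose a continuous $\chi$ with values in $[0,1]$, equal to $1$ on $\operatorname{supp}\nu$ and to $0$ on $\operatorname{supp}\mu$. Put $\tilde k=\chi w^2$. By (18),
$$\limsup_{\varepsilon\to0}\|\tilde km_\varepsilon-\nu\|_1+\|\tilde km-\nu\|_1\le C\sqrt\alpha . \tag{19}$$

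Let $\Phi(x,t)$ be continuous with compact support. Since $Q_\varepsilon$ stops at rate $\nu/m_\varepsilon$,
$$\mathbb E_{Q_\varepsilon}\Phi(Z_0,T)=\mathbb E_{Q_\varepsilon}\int_0^T\Phi(Z_0,t)\,\frac\nu{m_\varepsilon}(Z_t)\,dt .$$
Replacing $\nu/m_\varepsilon$ by $\tilde k$ changes the right side by at most $\|\Phi\|_\infty\|\tilde km_\varepsilon-\nu\|_1$. After this replacement, both sides are expectations of bounded continuous functions of the path, so we may pass to $Q$.

The occupation density of $Q$ is $m$. We can therefore use (19) again to replace $\tilde k$ by $\nu/m$. Letting $\alpha\to0$ gives
$$\mathbb E_Q\Phi(x,T)=\mathbb E_Q\int_0^T\Phi(x,t)\,\frac\nu m\big(\phi_t(x)\big)\,dt .$$

Thus, for $\mu$-almost every $x$, the function $q(t)=Q(T>t\mid x)$ is absolutely continuous and satisfies
$$q(0)=1,\qquad \dot q(t)=-\frac\nu m\big(\phi_t(x)\big)\,q(t).$$
While $q>0$, integration gives (1). If $q$ reaches zero, the integral in (1) diverges at that time, so the formula remains valid.

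Every limit point therefore equals $Q_0$. This proves part 1. It also shows that $Q_0$ is optimal and stops inside the rays.

**The expansion.** By (8), (9) and $E_\varepsilon\to0$, it remains to prove that
$$\int\log m_\varepsilon\,d\kappa\longrightarrow\int\log m\,d\kappa .$$

The positive parts of $\log m_\varepsilon$ are uniformly integrable, because $\int m_\varepsilon\,d\kappa\le C$. Part 2 and Fatou's lemma give
$$\limsup_{\varepsilon\to0}\int\log m_\varepsilon\,d\kappa\le\int\log m\,d\kappa .$$
With the lower bound in Lemma 8, this also shows that $\log m\in L^1(\kappa)$.

For the opposite inequality, let $\tilde\Gamma_\varepsilon$ be the restriction of $\tilde\Gamma$ to the paths with $m_\varepsilon\ge m/2$ at both endpoints. By part 2, it converges to $\tilde\Gamma$ in total variation. The left side of (17) is nonnegative, so
$$\int\log m_\varepsilon\,d\kappa'_\varepsilon\ge-C\alpha-o(1).$$

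On the retained endpoints, $\log m_\varepsilon\ge\log(m/2)$, and the latter function is $\kappa$-integrable. Fatou's lemma gives
$$\liminf_{\varepsilon\to0}\int\log m_\varepsilon\,d\tilde\kappa_\varepsilon\ge\int\log m\,d\tilde\kappa .$$
Add these two bounds and let $\alpha\to0$. Since $\tilde\kappa\le\kappa$ and the mass of $\kappa-\tilde\kappa$ tends to zero, the right side tends to $\int\log m\,d\kappa$. This proves part 3 and completes the proof of Theorem 3. ∎
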